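# A Short Proof of the Convergence Rates for Estimating the Price of Stability in Stochastic Nash Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating the price of stability (PoS) of a monotone stochastic Nash game requires minimizing a nonsmooth convex expectation over the solution set of a stochastic variational inequality. Jalilzadeh, Yousefian, and Ebrahimi proved that a randomized block extra-gradient method with a growing penalty does this in $\mathcal O(N^4\epsilon^{-4})$ iterations, where $N$ is the number of players and $\epsilon$ bounds the expected suboptimality and infeasibility. We give a short, self-contained proof of their theorem for the same algorithm under the same assumptions. Both rates follow from one weighted inequality, which rests on nonexpansiveness of the projection and orthogonality of martingale differences. Neither the extra-gradient inequality nor an auxiliary sequence of iterates is needed. The resulting bounds have smaller constants and hold from the first iteration. We also recover the error bound for the PoS.

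## 1 Introduction

The purpose of this paper is to simplify the proof of the main theorem of Jalilzadeh, Yousefian, and Ebrahimi [6, Theorem 1]. Their setting is a game in which player $i\in\{1,\dots,N\}$ chooses $x^{(i)}$ in a compact convex set $X_i\subseteq\mathbb R^{n_i}$ to minimize an expected cost $\mathbb E[f_i(x,\xi)]$. Put $X\triangleq\prod_iX_i$, let $F(x,\xi)$ collect the partial gradients $\nabla_{x^{(i)}}f_i(x,\xi)$, and write $F(x)\triangleq\mathbb E[F(x,\xi)]$. When each cost is differentiable and convex in its player's own strategy, the Nash equilibria are the solutions of a variational inequality (VI):
$$X^*\triangleq\mathrm{SOL}(X,F)=\{x^*\in X:\ F(x^*)^T(x-x^*)\ge0\ \text{ for all }x\in X\}.$$
For a convex social cost $f(x)\triangleq\mathbb E[f(x,\xi)]$, the price of stability compares the best equilibrium with the social optimum:
$$\mathrm{PoS}\triangleq\frac{f^*}{f_{\mathrm{opt}}},\qquad f^*\triangleq\min_{x\in X^*}f(x),\qquad f_{\mathrm{opt}}\triangleq\min_{x\in X}f(x).\tag{1}$$
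The numerator is the hard part, since $X^*$ is unknown and $F$ and $f$ can only be sampled. The theorem in [6] gives explicit bounds of order $K^{-1/4}$ on the expected suboptimality and infeasibility for this problem after $K$ iterations of Algorithm 1 below.

**Existing literature.** The closest predecessor of [6] is the work of Kaushik and Yousefian [8], who obtained these rates for a randomized block gradient method with deterministic data. Later, Samadi and Yousefian [11] obtained faster rates for smooth deterministic problems. Khalafi and Boob [9] proved an $\mathcal O(\epsilon^{-4})$ bound for an operator extrapolation method on stochastic bilevel VIs, and Dvurechensky et al. [4] studied variance reduction for finite sums. These later results concern other algorithms, and we know of no simplified proof of the theorem in [6].

**Gap in the literature.** The proof in [6] passes through seven lemmas, a corollary, and a proposition. It tracks eight error sequences and couples the two projection steps through the extra-gradient inequality. It controls the noise with an auxiliary projected sequence, a device from [7, 10] that also appears in [8]. It then performs two separate telescoping arguments, one for each rate.

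**Main contributions.** We prove the theorem from one lemma and one proposition. Three observations make this possible.

1. *The extra-gradient step can be treated as a small perturbation.* The usual extra-gradient inequality produces a negative square that is useful for Lipschitz mappings, but this term is discarded in [6]. It suffices to know that the trial point is close to the current iterate.
2. *A single noise sum replaces the auxiliary sequence.* Sampling and block selection together give one martingale difference sequence. The noise meets the comparison point only through one inner product, which a second moment controls.
3. *The two rates are instances of one inequality.* We telescope once, leaving an exponent in the weights free, and then choose two values of that exponent.

The individual tools are classical. The telescoping is Zinkevich's regret argument [12]. Bach and Levy [1] also analyze an extra-gradient method through regret, a bound on the displacement of the trial point, and a separate martingale estimate. Our treatment of the noise sum is the familiar Euclidean computation used for Rademacher averages of linear classes [2]. The way the two error metrics are extracted from a penalized gap comes from [6, 8]. Our contribution is to show that these tools give the whole theorem, explicit constants included.

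**Outline of the paper.** Section 2 recalls the algorithm and its assumptions. Section 3 rewrites the block updates as full projected steps. Section 4 proves the theorem, and Section 5 applies it to the PoS.

**Notation.** The norm is Euclidean, $\mathcal P_X$ is the projection onto $X$, and $\tilde\nabla f(x)$ is a subgradient of $f$ at $x$. The linear map $\Pi_i$ keeps the $i$th block of a vector and sets the other blocks to zero. Sums without limits run over $k=0,\dots,K-1$.

## 2 Algorithm Outline

The method of [6] uses deterministic stepsizes $\gamma_k>0$, deterministic penalties $\rho_k>0$, and an averaging exponent $r\in[0,1)$. A subscript $i$ on $F$ or $\tilde\nabla$ selects the $i$th block.

> **Algorithm 1** (aR-IP-SeG [6]). Start from $x_0\in X$. For $k=0,\dots,K-1$:
>
> 1. Draw blocks $\tilde i_k,i_k$ and samples $\tilde\xi_k,\xi_k$.
> 2. Obtain $y_{k+1}$ from $x_k$ by replacing block $i=\tilde i_k$ with
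> $$\mathcal P_{X_i}\Big(x_k^{(i)}-\gamma_k\big(\tilde\nabla_if(x_k,\tilde\xi_k)+\rho_kF_i(x_k,\tilde\xi_k)\big)\Big).$$
> 3. Obtain $x_{k+1}$ from $x_k$ by replacing block $i=i_k$ with
> $$\mathcal P_{X_i}\Big(x_k^{(i)}-\gamma_k\big(\tilde\nabla_if(y_{k+1},\xi_k)+\rho_kF_i(y_{k+1},\xi_k)\big)\Big).$$
>
> Return $\bar y_K\triangleq\sum(\gamma_k\rho_k)^ry_{k+1}\big/\sum(\gamma_k\rho_k)^r$.

In [6] the same average is maintained recursively. The following hypotheses are those of [6], with the usual conventions on measurability and on the initial point made explicit.

**Assumption 1 (Problem properties).** The mapping $F$ is continuous and monotone, and $f$ is convex. The set $X=\prod_iX_i$ is nonempty, compact, and convex, and it lies in the interior of the domains of $F$ and $f$.

**Remark 1.** Under Assumption 1, $X^*$ is nonempty and compact [5, Corollary 2.2.5], and $f$ is continuous with bounded subgradients on $X$. In particular, both minima in (1) are attained. We write $D_X\triangleq\max_X\|x\|$ and $D_f\triangleq\max_X|f|$. We let $C_F$ and $C_f$ bound the norms of $F$ and of all subgradients of $f$ on $X$.

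**Assumption 2 (Random samples).** The blocks are uniform on $\{1,\dots,N\}$, and the samples are distributed as $\xi$. All blocks, all samples, and $x_0$ are mutually independent. The oracles are measurable, and for each $x\in X$,
$$\mathbb E[F(x,\xi)]=F(x),\qquad \mathbb E\|F(x,\xi)-F(x)\|^2\le\nu_F^2,$$
$$\mathbb E[\tilde\nabla f(x,\xi)]=\tilde\nabla f(x)\in\partial f(x),\qquad \mathbb E\|\tilde\nabla f(x,\xi)-\tilde\nabla f(x)\|^2\le\nu_f^2.$$

## 3 Preliminaries and Background

Infeasibility is measured by the dual gap function
$$\mathrm{Gap}^*(x)\triangleq\sup_{z\in X}F(z)^T(x-z).$$
We divide the search directions by the penalty, so that their second moments stay bounded.

**Definition 1 (Scaled directions).** Let $\eta_k\triangleq\gamma_k\rho_k/N$ and $H_k(x,\xi)\triangleq F(x,\xi)+\rho_k^{-1}\tilde\nabla f(x,\xi)$, and set
$$\tilde g_k\triangleq N\Pi_{\tilde i_k}H_k(x_k,\tilde\xi_k),\qquad g_k\triangleq N\Pi_{i_k}H_k(y_{k+1},\xi_k),$$
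$$\delta_k\triangleq g_k-F(y_{k+1})-\rho_k^{-1}\tilde\nabla f(y_{k+1}),\qquad \sigma^2\triangleq C_F^2+\nu_F^2+\frac{C_f^2+\nu_f^2}{\rho_0^2}.$$
Let $\mathcal G_k$ be the $\sigma$-algebra generated by $x_0$, the draws of iterations $0,\dots,k-1$, and $(\tilde i_k,\tilde\xi_k)$. Then $y_{k+1}$ and $\delta_0,\dots,\delta_{k-1}$ are $\mathcal G_k$-measurable.

**Lemma 1 (The updates as projected steps).** *Let Assumptions 1 and 2 hold, and let $\rho_k\ge\rho_0$ for all $k$. Then:*

*(a) $y_{k+1}=\mathcal P_X(x_k-\eta_k\tilde g_k)$ and $x_{k+1}=\mathcal P_X(x_k-\eta_kg_k)$.*

*(b) $\mathbb E[\delta_k\mid\mathcal G_k]=0$, and each of $\mathbb E\|\tilde g_k\|^2$, $\mathbb E\|g_k\|^2$, $\mathbb E\|\delta_k\|^2$ is at most $2N\sigma^2$.*

*Proof.* (a) Projection onto a product acts block by block, and it fixes the unchanged blocks because $x_k\in X$.

(b) For a fixed vector $v$ and a uniform block $i$, we have $\mathbb E[N\Pi_iv]=v$ and $\mathbb E\|N\Pi_iv\|^2=N\|v\|^2$. For fixed $x\in X$, the vector $H_k(x,\xi)$ has mean $F(x)+\rho_k^{-1}\tilde\nabla f(x)$, and
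$$\mathbb E\|H_k(x,\xi)\|^2\le2(C_F^2+\nu_F^2)+2\rho_k^{-2}(C_f^2+\nu_f^2)\le2\sigma^2.$$
The pair $(\tilde i_k,\tilde\xi_k)$ is independent of $x_k$, and $(i_k,\xi_k)$ is independent of $\mathcal G_k$. Averaging over the block and then over the sample therefore gives $\mathbb E[\delta_k\mid\mathcal G_k]=0$ and the bounds for $\tilde g_k$ and $g_k$. Finally, $\delta_k=g_k-\mathbb E[g_k\mid\mathcal G_k]$, so $\mathbb E\|\delta_k\|^2\le\mathbb E\|g_k\|^2$. ∎

We will also use, for $0<q\le1$ and $K\ge1$, the bounds
$$K^q\le\sum(k+1)^{q-1}\le K^q/q.\tag{2}$$
They hold because every term is at least $K^{q-1}$ and the sum is at most $\int_0^Kt^{q-1}\,dt$.

## 4 Performance analysis

Both error metrics will be read off from the penalized gap
$$\phi_k(z)\triangleq F(z)^T(y_{k+1}-z)+\rho_k^{-1}\big(f(y_{k+1})-f(z)\big),\qquad z\in X.$$
This function is continuous in $z$, so the suprema below are measurable. The next result bounds its weighted sums.

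**Proposition 1 (A weighted error bound).** *Let Assumptions 1 and 2 hold. Suppose $\rho_k\ge\rho_0$ and $\gamma_k\rho_k=\gamma_0\rho_0/\sqrt{k+1}$ for all $k$. Then, for every $q\in(0,1]$ and $K\ge1$,*
$$\mathbb E\Big[\sup_{z\in X}\sum(k+1)^{q-1/2}\phi_k(z)\Big]\le C(q)K^q,\qquad C(q)\triangleq\frac{5ND_X^2}{2\gamma_0\rho_0}+\frac{4\gamma_0\rho_0\sigma^2}{q}.$$

*Proof.* Fix $z\in X$ and put $d_k\triangleq\|x_k-z\|^2\le4D_X^2$. Monotonicity of $F$ and convexity of $f$ give
$$\phi_k(z)\le(g_k-\delta_k)^T(y_{k+1}-z)=g_k^T(x_k-z)+g_k^T(y_{k+1}-x_k)+\delta_k^T(z-y_{k+1}).$$
Since $\mathcal P_X$ is nonexpansive and fixes $z$ and $x_k$, Lemma 1(a) gives
$$d_{k+1}\le d_k-2\eta_kg_k^T(x_k-z)+\eta_k^2\|g_k\|^2,\qquad\|y_{k+1}-x_k\|\le\eta_k\|\tilde g_k\|.$$
Combining these relations with $2\|g_k\|\|\tilde g_k\|\le\|g_k\|^2+\|\tilde g_k\|^2$, we get
$$\phi_k(z)\le\frac{d_k-d_{k+1}}{2\eta_k}+\eta_k\Big(\|g_k\|^2+\tfrac12\|\tilde g_k\|^2\Big)+\delta_k^T(z-y_{k+1}).\tag{3}$$

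We multiply (3) by $a_k\triangleq(k+1)^{q-1/2}$ and sum. The ratios $b_k\triangleq a_k/\eta_k=(k+1)^q/\eta_0$ are increasing. Write $b_{-1}\triangleq0$, $b\triangleq b_{K-1}$, and $S\triangleq\sum a_k\delta_k$. Two terms of the sum depend on $z$. Summation by parts and Young's inequality bound them as follows:
$$\tfrac12\sum b_k(d_k-d_{k+1})\le\tfrac12\sum(b_k-b_{k-1})d_k\le2bD_X^2,\qquad S^Tz\le\frac{bD_X^2}{2}+\frac{\|S\|^2}{2b}.$$
Hence, on every sample path,
$$\sup_{z\in X}\sum a_k\phi_k(z)\le\frac52bD_X^2+\frac{\|S\|^2}{2b}+\sum a_k\eta_k\Big(\|g_k\|^2+\tfrac12\|\tilde g_k\|^2\Big)-\sum a_k\delta_k^Ty_{k+1}.\tag{4}$$

It remains to take expectations. By Lemma 1(b), conditioning on $\mathcal G_k$ gives $\mathbb E[\delta_k^Ty_{k+1}]=0$ and $\mathbb E[\delta_k^T\delta_j]=0$ for $j<k$. Since $a_k\le b\eta_k$, it follows that
$$\frac{\mathbb E\|S\|^2}{2b}=\frac1{2b}\sum a_k^2\,\mathbb E\|\delta_k\|^2\le N\sigma^2\sum a_k\eta_k.$$
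The third term on the right of (4) has mean at most $3N\sigma^2\sum a_k\eta_k$, and the last has mean zero. The right side of (4) thus has mean at most
$$\tfrac52bD_X^2+4N\sigma^2\sum a_k\eta_k.$$
Here $b=K^q/\eta_0$, and $\sum a_k\eta_k\le\eta_0K^q/q$ by (2). Substituting $\eta_0=\gamma_0\rho_0/N$ completes the proof. ∎

Two choices of $q$ now give the main theorem.

**Theorem 1 (Rates and complexity).** *Let Assumptions 1 and 2 hold. Run Algorithm 1 with $r\in[0,1)$ and*
$$\gamma_k=\gamma_0(k+1)^{-3/4},\qquad\rho_k=\rho_0(k+1)^{1/4}.$$

***(i)*** *For every $K\ge1$, the suboptimality satisfies*
$$\mathbb E[f(\bar y_K)]-f^*\le\left(\frac52\cdot\frac{ND_X^2}{\gamma_0\rho_0}+8\sigma^2\cdot\frac{\gamma_0\rho_0}{1.5-r}\right)\frac{\rho_0}{K^{1/4}}.$$

***(ii)*** *For every $K\ge1$, the infeasibility satisfies*
$$\mathbb E[\mathrm{Gap}^*(\bar y_K)]\le\left(\frac52\cdot\frac{ND_X^2}{\gamma_0\rho_0}+8\sigma^2\cdot\frac{\gamma_0\rho_0}{1-r}\right)\frac1{K^{1/2}}+\frac{2D_f}{\rho_0(0.75-0.5r)K^{1/4}}.$$

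***(iii)*** *Both quantities are at most $\epsilon$ after $\mathcal O(N^4\epsilon^{-4})$ iterations and $\mathcal O(N^4\epsilon^{-4})$ samples.*

*Proof.* The parameters satisfy the hypotheses of Proposition 1. Put $w_k\triangleq(k+1)^{-r/2}$ and $W\triangleq\sum w_k$. By the definition of $\bar y_K$ and by (2),
$$\bar y_K=\frac1W\sum w_ky_{k+1},\qquad W\ge K^{1-r/2}.\tag{5}$$

(i) Choose $x^*\in X^*$ with $f(x^*)=f^*$. Since $F(x^*)^T(y_{k+1}-x^*)\ge0$, we have $f(y_{k+1})-f^*\le\rho_k\phi_k(x^*)$. By convexity of $f$,
$$W\big(f(\bar y_K)-f^*\big)\le\sum w_k\rho_k\phi_k(x^*)=\rho_0\sum(k+1)^{1/4-r/2}\phi_k(x^*).$$
Proposition 1 with $q=\frac34-\frac r2$, together with (5), gives $\mathbb E[f(\bar y_K)]-f^*\le\rho_0C(\frac34-\frac r2)K^{-1/4}$. This is (i).

(ii) For every $z\in X$ we have $F(z)^T(y_{k+1}-z)\le\phi_k(z)+2D_f/\rho_k$. Multiplying by $w_k$, summing, and taking the supremum over $z$ yields
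$$W\,\mathrm{Gap}^*(\bar y_K)\le\sup_{z\in X}\sum(k+1)^{-r/2}\phi_k(z)+\frac{2D_f}{\rho_0}\sum(k+1)^{-1/4-r/2}.$$
By Proposition 1 with $q=\frac{1-r}2$, the supremum has mean at most $C(\frac{1-r}2)K^{1/2-r/2}$. By (2), the last sum is at most $K^{3/4-r/2}/(0.75-0.5r)$. Dividing by $W$ and using (5) gives (ii).

(iii) Both bounds are at most $cNK^{-1/4}$, where $c$ depends only on $r,\gamma_0,\rho_0,D_X,D_f$, and $\sigma$. Hence $K=\lceil(cN/\epsilon)^4\rceil$ iterations suffice, and each iteration uses two samples. ∎

**Remark 2 (Comparison with the original statement).** Let
$$\Theta\triangleq(7-N^{-1})C_F^2+7\nu_F^2+\rho_0^{-2}\big((7-N^{-1})C_f^2+7\nu_f^2\big).$$
The bounds of [6, Theorem 1] are stated for $K\ge2^{2/(1-r)}$. They are exactly (i) and (ii) with the factors $\frac52$, $8\sigma^2$, and $2D_f$ replaced by $4(2-r)$, $4(2-r)\Theta$, and $4(2-r)D_f$, respectively. Since $4(2-r)>4$ and $\Theta\ge6\sigma^2$, Theorem 1 implies those bounds term by term.

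## 5 Approximating the price of stability

Proposition 1 also covers the denominator of (1), so the PoS estimate of [6, Lemma 8] needs no further convergence result. The estimator in [6, Algorithm 2] has three steps.

**(i)** Run Algorithm 1 as in Theorem 1, with exponent $r_1\in[0,1)$, to obtain $\bar y_{K,1}$.

**(ii)** Run it independently with $F(\cdot,\xi)\equiv0$, $\rho_k\equiv1$, stepsizes $\gamma_{0,2}/\sqrt{k+1}$, and exponent $r_2\in[0,1)$, to obtain $\bar y_{K,2}$.

**(iii)** Return $\hat f(\bar y_{K,1})/\hat f(\bar y_{K,2})$, where $\hat f$ is the average of $f(\cdot,\xi)$ over a fresh batch of samples.

Since $\bar y_{K,1}$ need not be an equilibrium, its cost can lie below $f^*$. As in [6], the following condition controls this effect.

**Assumption 3 (Weak sharpness [3]).** There is $\alpha>0$ such that $F(x^*)^T(x-x^*)\ge\alpha\operatorname{dist}(x,X^*)$ for all $x\in X$ and $x^*\in X^*$.

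**Corollary 1 (Error in the PoS).** *Let Assumptions 1–3 hold, and let $f_{\mathrm{opt}}\ne0$, so that the PoS is defined. Then, as $K\to\infty$,*
$$\left|\frac{\mathbb E[\hat f(\bar y_{K,1})]}{\mathbb E[\hat f(\bar y_{K,2})]}-\mathrm{PoS}\right|=\mathcal O(K^{-1/4}).$$

*Proof.* The batch is independent of both runs, so $m_j\triangleq\mathbb E[\hat f(\bar y_{K,j})]=\mathbb E[f(\bar y_{K,j})]$ for $j=1,2$.

Let $x\in X$. The subgradient inequality at a point of $X^*$ nearest to $x$, followed by Assumption 3, gives
$$f(x)-f^*\ge-C_f\operatorname{dist}(x,X^*)\ge-\frac{C_f}{\alpha}\mathrm{Gap}^*(x).$$
With Theorem 1(i) and (ii), this yields $|m_1-f^*|=\mathcal O(K^{-1/4})$.

In the second run, $\phi_k(z)=f(y_{k+1})-f(z)$. Proposition 1 with $q=(1-r_2)/2$, convexity of $f$, and (5) with $r=r_2$ give $0\le m_2-f_{\mathrm{opt}}=\mathcal O(K^{-1/2})$. In particular, $m_2\to f_{\mathrm{opt}}\neq0$. The claim follows from the identity
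$$\frac{m_1}{m_2}-\mathrm{PoS}=\frac{(m_1-f^*)-\mathrm{PoS}\cdot(m_2-f_{\mathrm{opt}})}{m_2}.\qquad∎$$
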